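# A short proof of strong convergence for an inertial viscosity forward-backward splitting scheme via invariant balls

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ungchittrakool and Artsawang proved that a generalized inertial viscosity forward-backward scheme converges strongly to a zero of $A+B$ in a real Hilbert space. Here $A$ is inverse strongly monotone, $B$ is maximal monotone, a zero exists, and the parameters satisfy four control conditions. We give a short, self-contained proof of their theorem. Each late step of the scheme is a contraction, and every closed ball centered at the proposed limit is invariant under all sufficiently late steps. Convergence follows at once. The proof needs no a priori bound on the iterates, no recursion for their squared errors, and no lemma of Xu or Maingé type. It also shows that one of the two relaxation sequences may be arbitrary in $[0,1]$.

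**Keywords:** inertial method; forward-backward algorithm; viscosity approximation; invariant ball

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 90C25

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given a $\mu$-inverse strongly monotone operator $A:\mathcal H\to\mathcal H$ and a maximal monotone operator $B:\mathcal H\to2^{\mathcal H}$, we consider the problem of finding $x\in\mathcal H$ with

$$0\in Ax+Bx. \tag{1.1}$$

Its solution set $\Omega:=(A+B)^{-1}(0)$ is assumed to be nonempty. The forward-backward method [1, 2] iterates the operator

$$\Gamma_\lambda:=(Id+\lambda B)^{-1}(Id-\lambda A),\qquad\lambda>0.$$

For $\lambda<2\mu$ its iterates converge, but in general only weakly. Strong convergence can be obtained by mixing in a fixed anchor, following Halpern [3], or a contraction $f$, following Moudafi [4]. Inertial extrapolation goes back to Polyak [5] and, for monotone operators, to Alvarez and Attouch [6]. Kitkuan et al. [7] combined these devices in the scheme

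$$\begin{cases}w_k=x_k+\theta_k(x_k-x_{k-1}),\\ x_{k+1}=\gamma_kf(x_k)+(1-\gamma_k)\Gamma_{\lambda_k}w_k.\end{cases}\tag{1.2}$$

An anchored scheme with two forward-backward steps was studied in [8]. In 2024, Ungchittrakool and Artsawang [9] merged the two. Starting from $x_0,x_1\in\mathcal H$, they set, for $k\ge1$,

$$(\textbf{Algorithm 1})\quad\begin{cases}w_k=x_k+\theta_k(x_k-x_{k-1}),\\ z_k=\alpha_kw_k+(1-\alpha_k)\Gamma_{\lambda_k}w_k,\\ y_k=\beta_kw_k+(1-\beta_k)\Gamma_{\lambda_k}z_k,\\ x_{k+1}=\gamma_kf(x_k)+(1-\gamma_k)y_k.\end{cases}\tag{1.3}$$

We allow any $\alpha_k,\beta_k\in[0,1]$, $\gamma_k\in(0,1]$, $\lambda_k>0$ and $\theta_k\ge0$. Their main result [9, Theorem 3.1] gives strong convergence under conditions (i)–(iii) of Theorem 3.1 below together with

$$\liminf_{k\to\infty}(1-\alpha_k)(1-\beta_k)>0.\tag{1.4}$$

Their proof uses two lemmas of López et al. [10], Reich's theorem on the implicit approximating path [11], and a lemma on coupled real recursions of the type given by He and Yang [12].

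The closest general results concern Halpern and viscosity iterations for strongly nonexpansive or strongly quasinonexpansive sequences of mappings. They are due to Aoyama and Kimura [13], Aoyama and Kohsaka [14], and Aoyama and Toyoda [15]. The argument of [15], for example, first bounds the orbit. It then uses Maingé's selection of indices [16] to show that the distance to the target converges, and Xu's lemma [17] to show that its limit is zero. Finally, Suzuki's comparison technique [18] replaces the anchor by a contraction. This route has known shortcuts. The two middle stages can be merged into one lemma on real sequences [12, 19]. Alternatively, the residual divided by $\gamma_k$ can be kept in the perturbation term of Xu's lemma.

Even with these shortcuts, every proof known to us must bound the orbit, derive a perturbed recursion for the squared error, and solve that recursion. The proof below removes all three tasks. We write the algorithm as $x_{k+1}=F_kx_k$ and show that

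> *every closed ball of positive radius centered at the target $\overline x$ is mapped into itself by $F_k$ for all large $k$.*

The reason is geometric. A point that leaves the ball at a late step must be almost fixed by the forward-backward operator, and at such a point the viscosity term pushes inward. Since the $F_k$ are contractions, every orbit is drawn to an invariant ball.

Attention to steps that move away from the target is Maingé's idea [16], and a version for crossings of a fixed level appears in [20, Lemma 3.1]. Comparing two orbits and testing a projection inequality at a weak cluster point are also standard devices [18, 21]. Our contribution is to apply these ideas to the maps $F_k$ on a fixed ball instead of to the orbit. We do not know of an earlier proof of this form.

**Remark 1.1.** We replace (1.4) by $\limsup_k\beta_k<1$. This is weaker, since $1-\beta_k\ge(1-\alpha_k)(1-\beta_k)$, so Theorem 3.1 contains [9, Theorem 3.1] in full. It also covers (1.2), which is the case $\alpha_k=1$, $\beta_k=0$ and is excluded by (1.4).

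Section 2 proves the two properties of $\Gamma_\lambda$ that we need. Section 3 proves the convergence theorem, Section 4 specializes it to convex minimization, and Section 5 concludes.

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. The operator $A$ is *$\mu$-inverse strongly monotone*, with $\mu>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2\quad\text{for all }x,y\in\mathcal H.$$

The operator $B$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is *maximal monotone* if, in addition, it has no proper monotone extension. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *contraction with constant* $c<1$ if it is $c$-Lipschitz.

Besides Banach's contraction principle, we use only the following textbook facts [21].

- Every bounded sequence in $\mathcal H$ has a weakly convergent subsequence.
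- If $B$ is maximal monotone and $\lambda>0$, then $(Id+\lambda B)^{-1}$ is single-valued and defined on all of $\mathcal H$.
- The fixed point set $\mathbf{Fix}(T)$ of a nonexpansive mapping $T:\mathcal H\to\mathcal H$ is closed and convex.
- The metric projection onto a nonempty closed convex set $C$ is nonexpansive and satisfies

$$\langle x-\mathbf{proj}_C(x),\,q-\mathbf{proj}_C(x)\rangle\le0\quad\text{for all }x\in\mathcal H,\ q\in C.\tag{2.1}$$

Put $R_\lambda:=Id-\Gamma_\lambda$. By the definition of $\Gamma_\lambda$,

$$y=\Gamma_\lambda x\iff\frac{x-y}{\lambda}-Ax\in By.\tag{2.2}$$

In particular, $\mathbf{Fix}(\Gamma_\lambda)=\Omega$ for every $\lambda>0$.

The next lemma records the well-known averagedness and demiclosedness properties of $\Gamma_\lambda$ (compare [10, 21]). We derive both from one inequality.

**Lemma 2.1.** *Let $A$ be $\mu$-inverse strongly monotone and let $B$ be maximal monotone.*

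(i) *For all $x,y\in\mathcal H$ and $\lambda>0$,*

$$\|\Gamma_\lambda x-\Gamma_\lambda y\|^2\le\|x-y\|^2-\Big(1-\frac{\lambda}{2\mu}\Big)\|R_\lambda x-R_\lambda y\|^2.$$

(ii) *If $q_k\rightharpoonup q$, $\inf_k\lambda_k>0$ and $R_{\lambda_k}q_k\to0$, then $q\in\Omega$.*

*Proof.* Let $\lambda,\nu>0$ and $d:=R_\lambda x-R_\nu y$, so that $\Gamma_\lambda x-\Gamma_\nu y=x-y-d$. By (2.2) and the monotonicity of $B$,

$$\begin{aligned}\Big\langle\frac{R_\lambda x}{\lambda}-\frac{R_\nu y}{\nu},\,\Gamma_\lambda x-\Gamma_\nu y\Big\rangle&\ge\langle Ax-Ay,\,x-y-d\rangle\\&\ge\mu\|Ax-Ay\|^2-\|Ax-Ay\|\,\|d\|\ \ge\ -\frac{\|d\|^2}{4\mu}.\end{aligned}\tag{2.3}$$

For (i), take $\nu=\lambda$ and insert (2.3) into the identity

$$\|x-y\|^2=\|\Gamma_\lambda x-\Gamma_\lambda y\|^2+2\langle d,\Gamma_\lambda x-\Gamma_\lambda y\rangle+\|d\|^2.$$

For (ii), take $(x,\lambda,y,\nu)=(q_k,\lambda_k,q,\mu)$. On the left of (2.3), the first factor converges strongly to $-R_\mu q/\mu$ and the second converges weakly to $R_\mu q$. Also $d\to-R_\mu q$. Hence $-\|R_\mu q\|^2/\mu\ge-\|R_\mu q\|^2/(4\mu)$, which forces $R_\mu q=0$. □

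By (i), $\Gamma_\mu$ is nonexpansive, so $\Omega$ is closed and convex. For any contraction $f$, the contraction $\mathbf{proj}_\Omega\circ f$ therefore has a unique fixed point.

## 3. Main results

**Theorem 3.1.** *Let $A:\mathcal H\to\mathcal H$ be $\mu$-inverse strongly monotone, let $B:\mathcal H\to2^{\mathcal H}$ be maximal monotone, and suppose that $\Omega=(A+B)^{-1}(0)\ne\emptyset$. Let $f:\mathcal H\to\mathcal H$ be a contraction with constant $c\in(0,1)$. Suppose that $(x_k)$ is generated by Algorithm 1 and that*

(i) $\gamma_k\to0$ *and* $\sum_k\gamma_k=\infty$;

(ii) $\dfrac{\theta_k}{\gamma_k}\|x_k-x_{k-1}\|\to0$;

(iii) $0<\liminf_k\lambda_k\le\limsup_k\lambda_k<2\mu$;

(iv) $\limsup_k\beta_k<1$, *which holds in particular under* (1.4).

*Then $(x_k)$ converges strongly to the unique point $\overline x$ with $\overline x=\mathbf{proj}_\Omega(f(\overline x))$.*

*Proof.* After discarding finitely many indices, choose $\delta>0$ such that $\lambda_k$, $1-\lambda_k/(2\mu)$ and $1-\beta_k$ are all at least $\delta$. Put

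$$\Gamma_k:=\Gamma_{\lambda_k},\qquad\rho_k:=(1-c)\gamma_k,\qquad e_k:=\theta_k(x_k-x_{k-1}).$$

From now on the $e_k$ are regarded as fixed vectors. By (ii), $\|e_k\|/\gamma_k\to0$, and so $e_k\to0$.

**Step 1. Each step is a contraction.** For $u\in\mathcal H$, define $F_ku:=\gamma_kf(u)+(1-\gamma_k)y$, where

$$w=u+e_k,\qquad z=\alpha_kw+(1-\alpha_k)\Gamma_kw,\qquad y=\beta_kw+(1-\beta_k)\Gamma_kz.\tag{3.1}$$

Then $x_{k+1}=F_kx_k$. By Lemma 2.1(i), $\Gamma_k$ is nonexpansive, and hence so is $u\mapsto y$. Thus $F_k$ is a contraction with constant $\gamma_kc+1-\gamma_k=1-\rho_k$.

Since $\Gamma_k\overline x=\overline x$, Lemma 2.1(i) and the convexity of $\|\cdot\|^2$ also give

$$\|z-\overline x\|^2\le\|w-\overline x\|^2-\delta(1-\alpha_k)\|w-\Gamma_kw\|^2\le\|w-\overline x\|^2-\delta\|w-z\|^2,$$

and therefore

$$\begin{aligned}\|y-\overline x\|^2&\le\beta_k\|w-\overline x\|^2+(1-\beta_k)\big(\|z-\overline x\|^2-\delta\|z-\Gamma_kz\|^2\big)\\&\le\|w-\overline x\|^2-\delta^2\big(\|w-z\|^2+\|z-\Gamma_kz\|^2\big).\end{aligned}\tag{3.2}$$

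**Step 2. Every ball about $\overline x$ is eventually invariant.** Fix $\varepsilon>0$ and let $D:=\{u:\|u-\overline x\|\le\varepsilon\}$. We claim that $F_k(D)\subseteq D$ for all large $k$.

Otherwise, for infinitely many $k$ there is $u_k\in D$ with $v_k:=F_ku_k\notin D$. All limits in this step are taken along these indices. Let $w_k',z_k',y_k'$ be the points (3.1) for $u=u_k$. By (3.2),

$$\|y_k'-\overline x\|\le\|w_k'-\overline x\|\le\varepsilon+\|e_k\|.\tag{3.3}$$

Thus $(y_k')$ is bounded, as is $(f(u_k))$, and so $v_k-y_k'=\gamma_k(f(u_k)-y_k')\to0$. Since $\|v_k-\overline x\|>\varepsilon$, it follows from (3.3) that the distances of $v_k$, $y_k'$ and $w_k'$ from $\overline x$ all tend to $\varepsilon$. Now (3.2) gives

$$w_k'-z_k'\to0\qquad\text{and}\qquad\Gamma_kz_k'-z_k'\to0.$$

As $y_k'$ is a convex combination of $w_k'$ and $\Gamma_kz_k'$, we obtain $y_k'-z_k'\to0$. Along a subsequence, $z_k'$ and $v_k$ therefore converge weakly to the same point $q$. By Lemma 2.1(ii), $q\in\Omega$.

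Put $a:=f(\overline x)-\overline x$. By (3.3), the vector

$$v_k-\overline x-\gamma_ka=\gamma_k\big(f(u_k)-f(\overline x)\big)+(1-\gamma_k)(y_k'-\overline x)$$

has norm at most $(1-\rho_k)\varepsilon+\|e_k\|$. Its inner product with the unit vector $n_k:=(v_k-\overline x)/\|v_k-\overline x\|$ exceeds $\varepsilon-\gamma_k\langle a,n_k\rangle$. Comparing these two bounds and dividing by $\gamma_k$, we get

$$\langle a,n_k\rangle>(1-c)\varepsilon-\frac{\|e_k\|}{\gamma_k}.$$

Along the subsequence, $n_k\rightharpoonup(q-\overline x)/\varepsilon$. Hence

$$\langle f(\overline x)-\overline x,\,q-\overline x\rangle\ge(1-c)\varepsilon^2>0.$$

This contradicts (2.1), because $q\in\Omega$ and $\overline x=\mathbf{proj}_\Omega(f(\overline x))$. The claim is proved.

**Step 3. Conclusion.** Choose $N$ such that $F_k(D)\subseteq D$ for all $k\ge N$. For such $k$, the composition $F_k\circ\cdots\circ F_N$ sends $x_N$ to $x_{k+1}$ and sends $\overline x$ into $D$. By Step 1,

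$$\|x_{k+1}-\overline x\|\le\varepsilon+\|x_N-\overline x\|\prod_{j=N}^k(1-\rho_j).$$

The product is at most $\exp(-\sum_{j=N}^k\rho_j)$, which tends to $0$ by (i). Since $\varepsilon>0$ was arbitrary, $x_k\to\overline x$. □

**Remark 3.2.** The three tasks listed in the introduction disappear for the following reasons.

1. The test points $u_k$ lie in $D$, so the orbit never has to be bounded.
2. Step 2 compares a single step with the fixed radius $\varepsilon$, so no recursion for $\|x_k-\overline x\|^2$ is formed.
3. The inertial vector is part of $F_k$, and a translation does not change a Lipschitz constant. Step 3 therefore has no error terms to accumulate and needs no lemma on perturbed recursions.

In addition, Lemma 2.1(ii) handles varying step sizes directly. This makes both the comparison of residuals at different step sizes and Reich's theorem, as used in [9], unnecessary.

## 4. Applications

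We recover the result on convex minimization in [9, Theorem 4.3], with (1.4) weakened to (iv).

**Theorem 4.1.** *Let $h:\mathcal H\to\mathbb R$ be convex and differentiable with a $(1/L)$-Lipschitz gradient, where $L>0$. Let $g:\mathcal H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and suppose that $S:=\arg\min(h+g)\neq\emptyset$. Let $f:\mathcal H\to\mathcal H$ be a contraction, and let $(x_k)$ be generated by Algorithm 1 with $A=\nabla h$ and $B=\partial g$. If conditions* (i)–(iv) *of Theorem 3.1 hold with $\mu=L$, then $(x_k)$ converges strongly to the unique point $\overline x$ with $\overline x=\mathbf{proj}_S(f(\overline x))$.*

*Proof.* By the Baillon–Haddad theorem [22], a $(1/L)$-Lipschitz gradient of a convex function on $\mathcal H$ is $L$-inverse strongly monotone. The subdifferential of a proper, convex, lower semicontinuous function is maximal monotone [23]. Since $h$ is continuous, $\partial(h+g)=\nabla h+\partial g$ [21], and so $S=(\nabla h+\partial g)^{-1}(0)$. Theorem 3.1 now applies. □

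**Example 4.2.** The image restoration model of [9] is the case $\mathcal H=\mathbb R^s$, $h(x)=\frac12\|\mathbf Kx-\mathbf b\|_2^2$ and $g(x)=\tau\|x\|_1$, with a nonzero matrix $\mathbf K$ and $\tau>0$. The objective is continuous and coercive, so $S\ne\emptyset$. Theorem 4.1 applies with $L=\|\mathbf K\|^{-2}$ to any parameters satisfying (i)–(iv).

## 5. Conclusions

The theorem of Ungchittrakool and Artsawang follows from one monotonicity inequality and the eventual invariance of balls centered at the limit. Under conditions (i)–(iii), it suffices that $\limsup_k\beta_k<1$, with $(\alpha_k)$ arbitrary in $[0,1]$. The argument uses the Hilbert space structure and the nonexpansiveness of the forward-backward operators. We make no claim about the quasinonexpansive and Banach space settings of [14, 15].

## References

1. P. L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.*, **16** (1979), 964–979.
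2. G. B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, *J. Math. Anal. Appl.*, **72** (1979), 383–390.
3. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957–961.
4. A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), 46–55.
5. B. T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.*, **4** (1964), 1–17.
6. F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9** (2001), 3–11.
7. D. Kitkuan, P. Kumam, J. Martínez-Moreno, K. Sitthithakerngkiet, Inertial viscosity forward-backward splitting algorithm for monotone inclusions and its application to image restoration problems, *Int. J. Comput. Math.*, **97** (2020), 482–497.
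8. D. Kitkuan, P. Kumam, J. Martínez-Moreno, Generalized Halpern-type forward-backward splitting methods for convex minimization problems with application to image restoration problems, *Optimization*, **69** (2020), 1557–1581.
9. K. Ungchittrakool, N. Artsawang, A generalized viscosity forward-backward splitting scheme with inertial terms for solving monotone inclusion problems and its applications, *AIMS Math.*, **9** (2024), 23632–23650.
10. G. López, V. Martín-Márquez, F. Wang, H. K. Xu, Forward-backward splitting methods for accretive operators in Banach spaces, *Abstr. Appl. Anal.*, **2012** (2012), 109236.
11. S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.*, **75** (1980), 287–292.
12. S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, *Abstr. Appl. Anal.*, **2013** (2013), 942315.
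13. K. Aoyama, Y. Kimura, Strong convergence theorems for strongly nonexpansive sequences, *Appl. Math. Comput.*, **217** (2011), 7537–7545.
14. K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.*, **2014** (2014), 17.
15. K. Aoyama, M. Toyoda, Approximation of common fixed points of strongly nonexpansive sequences in a Banach space, arXiv:1804.10757, 2018.
16. P. E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), 899–912.
17. H. K. Xu, Iterative algorithms for nonlinear operators, *J. Lond. Math. Soc.*, **66** (2002), 240–256.
18. T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, *J. Math. Anal. Appl.*, **325** (2007), 342–352.
19. S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, **75** (2012), 742–750.
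20. P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451, 2026.
21. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Cham: Springer, 2017.
22. J. B. Baillon, G. Haddad, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, *Israel J. Math.*, **26** (1977), 137–150.
23. R. T. Rockafellar, On the maximal monotonicity of subdifferential mappings, *Pacific J. Math.*, **33** (1970), 209–216.
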